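# Layer-wise Training of Affine Flows with Finitely Many Candidate Splits Can Learn an Arbitrary Wrong Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep affine normalizing flow can be built one layer at a time: select a rotation, fit the coupling by maximum likelihood, freeze it, and repeat. We show that this procedure is inconsistent, and that no rule for selecting rotations from finite candidate sets repairs it. We consider exact population fits in any dimension $D\ge2$. The candidates may become arbitrarily dense with depth. They must be specified before the data, and their active subspaces must differ from each other and from that of the preceding layer. For every $\varepsilon>0$ there is then one real-analytic density, within constant factors of the standard normal, on which every selection rule removes at most a fraction $\varepsilon$ of the loss, even at infinite depth. The outcome can also be prescribed. Given any two distributions, there is a density of the same regularity, weakly close to the first, on which all sufficiently deep layer-wise flows approximately generate the second. This holds for every selection whose initial layers would approximately center a shifted Gaussian.

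## 1 Introduction

Affine coupling flows [6] model a density through an invertible map to a standard normal latent variable. Draxler, Schwarz, Schnörr and Köthe [8] solved the training problem for one layer: the optimal coupling standardizes the active coordinates given the passive ones. This led them to a layer-wise algorithm, which scores finitely many rotations, keeps the best and fits a coupling to it.

They asked whether iterating this step explains the success of deep flows. In their experiments, informed rotations beat random ones, but both left spurious structure that additional layers did not noticeably reduce. The cause might be slow convergence, imperfect optimization, or a short-sighted choice of rotations.

We show that layer-wise training can fail when all three causes are removed. We allow infinitely many layers, fit each exactly, and let the selection rule know the data and look arbitrarily far ahead. Each layer chooses among finitely many distinct splits, all different from the preceding one (Definition 1). Our contributions are:

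- We introduce *relaxed* layers, which see a random label in addition to the passive coordinates. Their action on the data and their action as a generator can be controlled separately (Section 3.2).
- Every finite tree of relaxed layers is a limit of ordinary layer-wise training on rapidly oscillating data. The same data works on all branches (Section 3.3).
- Loss that is invisible to the next layer can be kept out of reach forever by an arbitrarily small change of the data (Section 3.4).
- As a result, no selection rule is consistent. For selections that approximately center shifted Gaussians, the data and the learnt model can be placed near any two prescribed distributions in the weak topology (Section 4).

In the last situation, the latent codes are weakly close to normal and further layers barely improve the loss. These two common signs of convergence therefore do not reveal the failure.

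## 2 Related Work

Affine coupling flows can approximate general distributions weakly [11,15]. These are existence results and do not describe the outcome of training. For layer-wise training, [7] proves convergence rates for the covariance. The closest work is [9]. It optimizes over all rotations and bi-Lipschitz couplings, and shows that the loss improvement tends to zero and vanishes only at the standard normal. Convergence of the loss itself is left open there. We study unconstrained couplings and finite candidate sets, as in [8].

Projection pursuit, Gaussianization and lazy maps also build densities greedily, and weak convergence statements are given in [3,4,10]. Their layers fit low-dimensional marginals, whereas ours fit conditional moments.

In tomography, finitely many X-ray directions do not determine a compactly supported planar function, while infinitely many do [14]. Our obstruction is different, since the directions used by the flow may be dense. It arises because each layer distorts what the next one measures.

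The proofs use several known ideas. Describing oscillations by an extra variable is two-scale convergence [1]. Adding ever faster oscillations is the pattern of convex integration [5,12]. Reading extra information from the fine digits of a coordinate appears in [2,11]. Here the layers cannot be designed, so the data must force them without disturbing earlier layers or other branches.

## 3 Relaxed Affine Coupling Layers

### 3.1 Architecture

Fix $D=D_P+D_A$ with $D_P,D_A\ge1$. We write $\gamma$ for the standard normal density in any dimension, $\mathcal L(\rho)=\mathcal D_{\rm KL}(\rho\|\gamma)$ for the loss, and $\langle x\rangle=2+|x|$. The closed ball of radius $r$ is $K_r$. The bounded Lipschitz distance $d_{\rm BL}\le\|\cdot\|_1$ metrizes weak convergence.

A *frame* is a $D\times D_A$ matrix $V$ with orthonormal columns. It splits $x=(p,a)$ into the active part $a=V^\top x$ and the passive part $p=\Pi x$, where $\Pi=I-VV^\top$. The sets of constant $p$ are called *fibers*. Let $m_i(p)$ and $\sigma_i(p)$ be the conditional mean and standard deviation of $a_i$ under a density $\rho$. By [8, Lemma 1 and Theorem 1], the optimal affine coupling and its *gain* are

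$$\tau(p,a)=\Big(p,\ \frac{a-m(p)}{\sigma(p)}\Big),\tag{1}$$

$$\Delta_V(\rho)=\mathcal L(\rho)-\mathcal L(\tau_\sharp\rho)=\frac12\int\rho(p)\sum_i\big(m_i^2+\sigma_i^2-1-\log\sigma_i^2\big)\,dp.\tag{2}$$

Division is componentwise. For unnormalized $\rho$, the integral defines $\Delta_V$.

The rotations $Q_1,Q_2,\dots$ of [8] correspond to the frames $V_l$ formed by the last $D_A$ columns of $(Q_l\cdots Q_1)^\top$. The two conventions differ by a final rotation of the latent space, which affects neither the model nor the loss.

**Definition 1 (Candidate tree).** *A candidate tree has the empty sequence as its root. Each node $(V_1,\dots,V_l)$ has a finite, nonempty set of children $(V_1,\dots,V_l,V)$. The spans of these frames $V$ differ from each other and from the span of $V_l$. An infinite path is called a schedule.*

Any selection rule, whether greedy, random or clairvoyant, produces a schedule. A *subtree* is a finite set of nodes that contains the root and is closed under taking parents.

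For a node $t$, let $t^-$ be its parent and $V_t$ its last frame. Given data $\mu$, iterating (1) along $t$ yields a flow $T_t$. The *true run* of $\mu$ records at each node

- the state $\rho_t=(T_t)_\sharp\mu$,
- the gain $\Delta_t=\Delta_{V_t}(\rho_{t^-})$,
- the generator $G_t=(T_t^{-1})_\sharp$.

The learnt model is $\nu_t=G_t\gamma$, and $\mathcal L(\rho_t)=\mathcal D_{\rm KL}(\mu\|\nu_t)$. Along a fixed schedule we index these objects by depth.

A density is *admissible* if it is positive almost everywhere, has a finite second moment, and lies in $L^q$ for some $q>1$. It is *tame* if it is smooth, every derivative of its logarithm is polynomially bounded, and for some $C$

$$e^{-\langle x\rangle^C}\le\rho(x)\le Ce^{-\langle x\rangle^{1/C}}.\tag{3}$$

Gaussian mixtures, by which we always mean finite and nondegenerate ones, are tame.

We use two modes of convergence of admissible densities $\rho^n$ to an admissible $\rho$. Both require convergence of the second moments and $\sup_n\|\rho^n\|_q<\infty$ for some $q>1$. The convergence is *strong* if also $\|\rho^n-\rho\|_1\to0$. It is *along $V$* if also

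$$\int\Big|\int(\rho^n-\rho)\,f\,da\Big|\,dp\to0\qquad\text{for all }f\in C_c(\mathbb R^D).\tag{4}$$

The second mode permits oscillations of fixed amplitude that average out on the fibers.

### 3.2 Modulated Layers

A *modulation* is a measurable function $B(x,u)>0$ with $\mathbb E_uB(x,u)=1$ and finite *size* $\sup|\log B|$. The *label* $u$ is uniform on the circle. Any other atomless standard probability space can be recoded as the circle.

Let $\tau_u$ be the coupling (1) fitted to $R_u=\rho\,B(\cdot,u)$. The *relaxed step* of $(\rho,B)$ consists of an output, a gain and a generator:

$$\bar\rho=\mathbb E_u\,(\tau_u)_\sharp R_u,\qquad \bar\Delta=\mathbb E_u\,\Delta_V(R_u),\qquad M\lambda=\mathbb E_u\,(\tau_u^{-1})_\sharp\lambda .\tag{5}$$

The trivial modulation $B=1$ gives the ordinary layer. In general, (5) describes an ordinary layer trained on $\rho(x)B(x,N\zeta\cdot p)$ for large $N$. The label is constant on each fiber, so the coupling can read it.

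We say that relaxed steps *converge strongly* if their outputs converge strongly, their gains converge, and $M^n\lambda\to M\lambda$ in $L^1$ for every $\lambda\in L^1$.

**Lemma 1 (Continuity).** *Let $\rho^n\to\rho$ along $V$, and let $B^n\to B$ in measure with bounded sizes. Then the relaxed gains converge, and $M^n\lambda\to M\lambda$ in $L^1$. If $\rho^n\to\rho$ strongly, then $\mathcal L(\rho^n)\to\mathcal L(\rho)$ and the relaxed steps converge strongly.*

This is proved in Appendix A.1. The next lemma is the central mechanism. A vanishing change of the modulation turns convergence along $V$ into strong convergence.

**Lemma 2 (Stirring).** *Let $\rho^n\to\rho$ along $V$, and let $B$ have size $b$. There are modulations $B^n$ of size at most $b+o(1)$ such that the relaxed steps of $(\rho^n,B^n)$ converge strongly to that of $(\rho,B)$. If $B=1$ on a bounded set $Z$ and $\gamma(Z^n\setminus Z)\to0$, one can take $B^n=1$ on $Z^n$.*

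The proof (Appendix A.2) makes the conditional mean depend slightly on the label. The coupling then translates neighboring fibers by different amounts, which averages out the oscillations of $\rho^n$.

Large modulations give a different kind of freedom. Write $\rho^V(p,a)=\rho(p)\gamma(a)$.

**Lemma 3 (Separate control of output and generator).** *Let $\rho$ and $\nu$ be Gaussian mixtures. There are modulations $B^k$ such that the outputs of $(\rho,B^k)$ converge strongly to $\rho^V$, while $M^k\nu^V\to\nu$ in $L^1$.*

The reason is that the data weights each label by its mass, while the generator draws labels uniformly. Appendix A.3 gives the construction.

### 3.3 Realizing Modulations by Data

A *relaxed run* on a subtree $S$ starts from data $\mu$ and applies a relaxed step, with a modulation of its own, at each non-root node. This defines states $\bar\rho_t$, gains $\bar\Delta_t$ and generators $\bar G_t=\bar G_{t^-}M_t$. The size of the run is the sum of the sizes of its modulations. It has *depth $l$* if $S$ consists of all nodes up to depth $l$.

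Runs *converge on $S$* if the following hold at every $s\in S$:

- The gains converge.
- The states converge weakly, and so do the generators applied to any fixed density.
- The states converge along $V_t$ for every child $t$ of $s$ outside $S$.

A relaxed run *spares $K_r$* if its modulations are trivial except at the leaves, and the modulation at each leaf $t$ equals $1$ on $T_{t^-}(K_r)$.

**Proposition 1 (Relaxation).** *Every relaxed run of size $b$ with tame data $\mu$ is the limit of the true runs of tame densities $\mu e^{f_n}$. Here $f_n$ is entire and $|f_n|\le b+o(1)$ on $\mathbb R^D$. If the run spares $K_r$, then in addition $f_n\to0$ uniformly on the complex ball of radius $r/3$.*

For each node we plant a wave that is constant on the fibers of that node and oscillates on the fibers of the other relevant nodes. Appendix A.4 shows that a small perturbation of the data makes this possible.

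### 3.4 Infinite Depth

Any fixed oscillation could eventually be detected by a sufficiently deep flow. To prevent this, we stir it at each layer into a finer oscillation.

**Proposition 2 (Hiding loss forever).** *Let a relaxed run of depth $l_0\ge0$ be the limit of the true runs of tame densities $\mu^n$, and let $\eta>0$. For arbitrarily large $n$ there is a density $\mu=\mu^ne^f$, with $f$ entire and $|f|\le\eta$ on $\mathbb R^D$, that has the following property. Let $s$ be any node of depth $l_0$ and put $\ell_s=\mathcal L(\bar\rho_s)+\eta$. Along every schedule through $s$ and for all $l\ge l_0$, the true run of $\mu$ satisfies*

$$\sum_{k>l_0}\Delta_k\le\ell_s,\qquad d_{\rm BL}(\rho_l,\gamma)\le\sqrt{2\ell_s}+\eta,\qquad d_{\rm BL}(\nu_l,\bar G_s\gamma)\le2\sqrt{2\ell_s}+\eta .\tag{6}$$

Thus infinitely many layers gain essentially no more than the loss of the *averaged* state $\bar\rho_s$, however large the true loss is. The proof is in Appendix A.5.

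## 4 Layer-wise Learning

We now state the main results. In both, one density serves all schedules at once.

**Theorem 1 (Arbitrary outcome).** *Let $\mu^*,\nu^*$ be probability measures on $\mathbb R^D$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every candidate tree and every $l_0\ge1$, there is a density $\mu=\gamma e^f$, with $f$ bounded and real-analytic, such that*

$$d_{\rm BL}(\mu,\mu^*)\le\varepsilon$$

*and every schedule in the tree with*

$$\|\Pi_{l_0}\cdots\Pi_1\|\le\delta\tag{7}$$

*satisfies, for all $l\ge l_0$,*

$$d_{\rm BL}(\nu_l,\nu^*)\le\varepsilon,\qquad d_{\rm BL}(\rho_l,\gamma)\le\varepsilon,\qquad\sum_{k>l_0}\Delta_k\le\varepsilon .\tag{8}$$

Appendix A.6 derives this from Lemma 3 and the two propositions.

Condition (7) is a minimal requirement on a useful schedule. Layer-wise training sends $\mathcal N(c,I)$ to $\mathcal N(\Pi_l\cdots\Pi_1c,I)$. Hence a schedule learns all shifted standard Gaussians exactly when these products tend to zero.

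*Example 1 (Optimal Affine Subspace).* Consider Algorithms 1 and 2 of [8] with $D_A\ge D/2$ and a fixed finite set $\mathcal Q$ of rotations. Suppose the candidates have distinct active subspaces, and the passive subspace of each meets the preceding passive subspace only in $0$. This holds for almost every $\mathcal Q$. In the plane, it says that the angles are distinct and nonzero modulo $\pi$.

Then $\|\Pi_{l+1}\Pi_l\|\le c<1$, so every schedule satisfies (7) once $c^{l_0-1}\le\delta$. The algorithm outputs approximately $\nu^*$, and so does every other way of selecting from $\mathcal Q$.

*Example 2 (Rounded random rotations).* Draw independent uniform frames and round the $l$-th one to a finite net. Choose the nets so that all spans are distinct and rounding changes $\Pi_l$ by at most $2^{-l-1}\delta$. Before rounding, $\mathbb E\|\Pi_l\cdots\Pi_1\|_F^2=D(D_P/D)^l$. So (8) holds with probability at least $1-4D(D_P/D)^{l_0}/\delta^2$, for data that is fixed before the rotations are drawn.

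The second theorem needs no condition on the schedule. For $\kappa>0$, let $\omega(u)\propto e^{\kappa\cos u}$ have mean one, and put $H(\kappa)=\mathbb E_u[\omega\log\omega]$. This number is positive and tends to infinity with $\kappa$.

**Theorem 2 (Permanent residual loss).** *Let $\mu^0$ be tame and let $\kappa,\varepsilon>0$. For every candidate tree there is a density $\mu=\mu^0e^f$, with $f$ real-analytic and $|f|\le2\kappa+\varepsilon$, such that every schedule in the tree satisfies*

$$\sum_{l\ge1}\Delta_l\le\mathcal L(\mu^0)+\varepsilon,\qquad\inf_l\ \mathcal D_{\rm KL}(\mu\|\nu_l)\ge H(\kappa)-\varepsilon .\tag{9}$$

The proof is in Appendix A.7. Small $\kappa$ shows that every tame density is arbitrarily close, in uniform ratio, to data on which all schedules fail. Taking $\mu^0=\gamma$ and large $\kappa$ gives an arbitrarily large loss, of which no schedule removes more than $\varepsilon$.

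The failure comes from combining affine layers with layer-wise fitting. Affine flows can approximate the data weakly [11,15]. Conversely, in the plane two layer-wise fitted *monotone* couplings with alternating axes solve these examples exactly, because they compute the Rosenblatt transform [13].

## 5 Conclusion

Iterating the optimal single layer does not account for the expressive power of deep affine flows. On any candidate tree it can leave almost all of the loss in place. On schedules that center Gaussians, it can output a distribution unrelated to the data. Better scores for the candidates cannot prevent this.

Our results concern worst-case data and exact, unconstrained couplings. The data depends on the candidate tree, and we obtain no uniform bounds on its derivatives. We do not treat selection from a continuum of rotations, such as exact Haar rotations drawn after the data is fixed. A natural next question is which quantitative smoothness assumption on the data, or which regularization of the couplings, restores consistency.

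## A Proofs

Convergence in measure refers to Gaussian measure times the law of the label. A sequence of sets *vanishes* if its measure tends to zero. All generators are contractions on $L^1$.

### A.1 Proof of Lemma 1

*Preliminary bounds.* Convergence along $V$ implies weak convergence. Together with the convergence of second moments and the $L^q$ bound, this makes $\rho^n(\langle x\rangle^2+\log^+\rho^n)$ uniformly integrable and tight. By truncation and Hölder's inequality, (4) extends to all measurable $f$ with $|f|\le C\langle x\rangle^2$.

For $0<\alpha\le1/D_A$ we have $\prod_i\sigma_i^{2\alpha}\le1+\sum_i\sigma_i^2$. A change of variables and Cauchy–Schwarz give

$$\int\big((\tau_u)_\sharp R_u\big)^{1+\alpha}=\int R_u^{1+\alpha}\prod_i\sigma_i^\alpha\le\Big(\int R_u^{1+2\alpha}\Big)^{1/2}\Big(\int\langle x\rangle^2R_u\Big)^{1/2}.\tag{10}$$

The output has second moment $\int|p|^2\rho+D_A$. So outputs are admissible, they inherit uniform $L^q$ bounds with a smaller $q>1$, and their second moments converge.

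*Convergence.* Uniform integrability gives $\int\langle x\rangle^2\rho^n\,\mathbb E_u|B^n-B|\to0$. Apply the extended form of (4) for each $u$. It follows that the fiber moments of $\rho^nB^n$ of order at most two converge in $L^1(dp\,du)$. Hence $(m^n,\sigma^n)\to(m,\sigma)$ in measure.

The gain on a fiber is at most its mass times its conditional loss. Using $-y\log y\le y|p|^2+e^{-|p|^2}$ for the mass $y$, the integrand of (2) is at most

$$\int R_u\big(\log^+R_u+C\langle x\rangle^2\big)\,da+e^{-|p|^2}.$$

Vitali's theorem gives convergence of the gains. Invertible affine maps act continuously on $L^1(\mathbb R^{D_A})$, so dominated convergence over the fibers gives $M^n\lambda\to M\lambda$.

If $\rho^n\to\rho$ strongly, the same continuity gives $L^1$ convergence of the outputs. Finally, $\rho|\log\rho|\le\rho\log^+\rho+\rho|x|^2+e^{-|x|^2}$, so Vitali's theorem gives convergence of the losses. □

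We record three consequences.

**(a) Diagonal sequences.** Apart from the $L^q$ bound, convergence of runs amounts to countably many numerical limits, since countable dense sets of $f$ and $\lambda$ suffice. By (10), the $L^q$ bound is automatic if sizes are bounded and all data lie below a multiple of one tame density. Under these conditions, a limit of limits is the limit of a diagonal sequence.

**(b) Vanishing sets.** If the data converge strongly, so do all states of their true runs. Since $\mu^n(X^n)=\rho_s^n(T_s^nX^n)$ and the limits are positive, sets $X^n$ vanish if and only if the sets $T_s^nX^n$ do.

**(c) Images of balls.** Suppose $G_s^n\lambda\to\bar G_s\lambda$ weakly for all densities $\lambda$, and $\bar G_s(\gamma1_{Z^c})$ gives no mass to $K_r$. The portmanteau theorem yields

$$\gamma\big(T_s^n(K_r)\setminus Z\big)=G_s^n(\gamma1_{Z^c})(K_r)\to0 .$$

### A.2 Proof of Lemma 2

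Denote the label of $B$ by $c$, and add an independent label $v$, uniform on $[-1,1]^{D_A}$. Choose a ball $E\subset\mathbb R^{D_A}$ such that $\{a\in E\}$ misses $Z$. Fix $\eta\in(0,1/2)$.

*An exact shift.* For fixed $(p,c)$, let $g$ be the conditional density of $\rho B$, with mean $m$ and covariance $\Sigma$. The Gram matrix of the monomials of degree at most two under $g1_E$ is positive definite. So for $h>0$ there is a unique polynomial $q_v$ of degree at most two with

$$\int_Egq_v=0,\qquad\int_Egq_v\,(a-m)=hv,\qquad\int_Egq_v\,(a-m)(a-m)^\top=h^2\big(vv^\top-\tfrac13I\big).\tag{11}$$

The right-hand sides have mean zero in $v$, so $\mathbb E_vq_v=0$. Choose a measurable $h=h(p,c)\in(0,1]$ so small that $|q_v|\le\eta/2$ on $E$ for all $v$. Then $B^\eta=B(1+1_Eq_v)$ is a modulation. Under $\rho B^\eta$, the conditional mean is $m+hv$ and the conditional covariance is $\Sigma-h^2I/3$. The covariance does not depend on $v$.

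Repeat this construction for $\rho^n$ with the same $h$, after setting $B$ to $1$ on $Z^n$ and removing $Z^n$ from the window $\{a\in E\}$. Put $q_v^n=0$ on those fibers where the Gram matrix is singular or $\sup_{v,E}|q_v^n|>\eta$.

As in A.1, the means and Gram matrices converge in measure. The exceptional fibers therefore vanish, and the resulting modulations $B^{n,\eta}$ converge to $B^\eta$ in measure. By Lemma 1, the gains and generators converge.

*Strong convergence of the outputs.* On the remaining fibers, $\tau^n_{c,v}(p,a)=\tau^n_{c,0}(p,a-hv)$. Up to an error $o(1)$ in $L^1$, the output is therefore $\mathbb E_c(\tau^n_{c,0})_\sharp W_c^n$, where

$$W_c^n(p,a)=\mathbb E_v\big[\rho^n(p,a+hv)\,B^\eta(p,a+hv;c,v)\big]=\int\rho^n(p,y)\,k(p,y;a,c)\,dy,$$

$$k(p,y;a,c)=(2h)^{-D_A}\,1_{\{|y-a|_\infty\le h\}}\,B^\eta\big(p,y;c,(y-a)/h\big).$$

Define $W_c$ in the same way from $\rho$. Fix $h_0>0$. For each $(a,c)$, the function $k1_{\{h\ge h_0\}}$ is bounded in $(p,y)$. The extended form of (4) gives $\int_{\{h\ge h_0\}}|W_c^n-W_c|\,dp\to0$.

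Integrate over $c$ and $|a|\le R$ by dominated convergence. The omitted mass is uniformly small for small $h_0$ and large $R$. Hence $\mathbb E_c\|W_c^n-W_c\|_1\to0$. The parameters of $\tau^n_{c,0}$ converge in measure, so the outputs converge strongly.

Finally, $B^\eta\to B$ uniformly as $\eta\to0$. By Lemma 1, it suffices to take $B^n=B^{n,\eta_n}$ with $\eta_n\to0$ slowly. □

### A.3 Proof of Lemma 3

Let $\varphi_\theta$ be the density of $\mathcal N(0,\theta^2I)$. For small $\theta$ there are Gaussian mixtures $\tilde\rho,\tilde\nu$ whose convolutions with $\varphi_\theta$ in the variable $a$ are $\rho,\nu$. They are obtained by subtracting $\theta^2VV^\top$ from each covariance.

Choose a measurable $c=c(p,u)$ that has law $\tilde\nu(\cdot\,|\,p)$ for each $p$, and set

$$B(p,a,u)=\frac{\tilde\rho(p,c)\,\varphi_\theta(a-c)}{\rho(p,a)\,\tilde\nu(c\,|\,p)} .\tag{12}$$

Then $\mathbb E_uB=1$. The conditional density of $\rho B$ is $\varphi_\theta(a-c)$, so $\tau_u(p,a)=(p,(a-c)/\theta)$. The output is exactly $\rho^V$, and

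$$M\nu^V=\nu(p)\int\tilde\nu(c\,|\,p)\,\varphi_\theta(a-c)\,dc=\nu .$$

The function $B$ has infinite size, so we truncate it:

$$B^k=1+(1-1/k)\big(\min(B,k)-\mathbb E_u\min(B,k)\big).$$

These are modulations with $1/k\le B^k\le1+\min(B,k)$, and $B^k\to B$ pointwise. By dominated convergence, the fiber moments converge and $\mathbb E_u\|\rho B^k-\rho B\|_1\to0$. The outputs and $M^k\nu^V$ therefore converge in $L^1$.

The second moment of the output does not depend on $k$. For small $\alpha$, the Gaussian tails give

$$\mathbb E_u\int(\rho B)^{1+2\alpha}=C\int\tilde\rho(p,c)^{1+2\alpha}\,\tilde\nu(c\,|\,p)^{-2\alpha}\,dp\,dc<\infty .$$

Thus (10) supplies the uniform $L^q$ bound. □

### A.4 Proof of Proposition 1

*Layers preserve tameness.* By (3), all conditional moments of a tame density are polynomially bounded in $p$. To see this, split the integral at $|a|=\langle p\rangle^{C'}$ with $C'$ large. Their derivatives are polynomially bounded because

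$$\partial_p\,\mathbb E[\phi\,|\,p]=\mathbb E[\partial_p\phi\,|\,p]+\operatorname{Cov}(\phi,\partial_p\log\rho\,|\,p).\tag{13}$$

The Cramér–Rao inequality $\sigma_i^2\,\mathbb E[(\partial_{a_i}\log\rho)^2\,|\,p]\ge1$ bounds $1/\sigma_i$ polynomially. So $\tau$ and $\tau^{-1}$ are smooth and polynomially bounded with all derivatives, and $\tau_\sharp\rho$ is tame. These bounds are uniform on uniformly tame families.

For tame data and a non-root node $s$, define

$$F_s(x)=DT_{s^-}(x)^{-1}\operatorname{span}V_s .$$

This is the tangent space, in data coordinates, of the fiber of $s$ through $x$.

Let $S'$ be a subtree that contains $t^-$ but not $t$. Let $\zeta\ne0$ be passive for $V_t$, and put $\psi=\zeta\cdot T_{t^-}$. Call $\zeta$ *transversal at $x$* if $d\psi(x)$ has nonzero restriction to $F_s(x)$ for every non-root $s\in S'$. This is an open condition on $x$.

If $F_s(x)\ne F_t(x)$, the vectors $\zeta$ that fail for $s$ lie in a proper subspace. By Fubini's theorem, almost every $\zeta$ is transversal at almost every point where $F_t$ differs from all these $F_s$.

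Call a sequence $e_N$ *negligible* if for each multi-index $\beta$ there is $C$ such that $\sup_x\langle x\rangle^{-C}|\partial^\beta e_N|=O(N^{-k})$ for all $k$.

**Lemma 4 (One wave).** *Let $\mu$ be tame. Let $B$ be a smooth modulation that equals $1$ outside a compact set of points $T_{t^-}x$ at which $\zeta$ is transversal. Put*

$$w_N(x)=B\big(T_{t^-}x,N\psi(x)\big)-1,\qquad\mu^N\propto\mu(1+w_N).$$

*For every $s\in S'$, the flow of $\mu^N$ and its inverse differ negligibly from those of $\mu$. For large $N$,*

$$\rho_s^N=\rho_se^{e_N}+\rho_s\cdot(w_N\circ T_s^{-1}),\tag{14}$$

*where $e_N$ is negligible and $\rho_se^{e_N}$ is uniformly tame. The coupling at $t$ is $y\mapsto\tau_{N\zeta\cdot y}(y)$, up to an error that is $O(N^{-k})$ in $C^1$ on compact sets for all $k$.*

*Proof.* Let $b(y,u)$ be smooth, compactly supported in $y$ and of mean zero in $u$. Let $\phi$ be smooth with $\nabla_a\phi\ne0$ on this support. Then $\int b(y,N\phi(y))\,da$ is negligible. Indeed, take the mean-zero antiderivative in $u$ and integrate by parts along $\nabla_a\phi/|\nabla_a\phi|^2$. This yields $N^{-1}$ times an integral of the same form and can be repeated. Each derivative in $p$ costs only one factor $N$.

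The same argument in all variables shows that the normalizing constant of $\mu^N$ is $1+O(N^{-k})$. This proves (14) at the root.

Assume the claims at the parent of $s\in S'$, and let $\rho=\rho_{s^-}$. By transversality, the oscillating term contributes negligible, compactly supported amounts to the fiber moments for $V_s$.

For the other term, interpolate through the uniformly tame functions $\rho e^{\theta e_N}$, $0\le\theta\le1$. The $\theta$-derivative of a conditional moment is its conditional covariance with $e_N$. By (13) and the polynomial moment bounds, this is negligible. Hence $m$ and $\sigma^2$ change negligibly, while $1/\sigma$ remains polynomially bounded. So the coupling, its inverse and its log-Jacobian change negligibly.

Now push both terms through the coupling. By the mean value theorem, the logarithm of the first changes negligibly. The second has compact support and derivatives that grow polynomially in $N$. Replacing the new coupling by the old one in this term therefore causes a negligible, compactly supported error, which we absorb into $e_N$. This proves (14) at $s$.

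Finally, the phase is constant on the fibers of $t$. The last claim follows from (14) at $t^-$. □

**Lemma 5 (Separating the fibers).** *Let $\mu$ be tame, $S$ a subtree and $r>0$. There are tame densities $\mu^k$ such that $\mu^k/\mu$ is constant on $K_r$ and tends to $1$ uniformly, and such that the sets*

$$X^k=\{x:F_s^k(x)=F_{s'}^k(x)\text{ for two distinct non-root }s,s'\in S\}$$

*vanish.*

*Proof.* For the root and its children, $X^k$ is empty by Definition 1. It suffices to show that the claim survives when all children of a leaf $t$ are added to $S$. Take densities $\mu^k$ for $S$, and put $S'=S\setminus\{t\}$. Choose $\zeta_k$ transversal at almost every point outside $X^k$.

Let $z_i=(a_i-m_i)/\sigma_i$ be the standardized coordinates at $t$ under the data $\mu^k$. Let $Y^k$ be the open set of points $T^k_{t^-}x$ at which $|x|>r$, $\zeta_k$ is transversal, and $|z_i|>1$ for all $i$.

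For the data $\mu$, the set $Y=\{|z_i|>2\text{ for all }i\}\setminus T_{t^-}(K_r)$ meets every fiber in positive measure. By A.1(b), A.1(c) and the convergence of $(m,\sigma)$ in measure, $Y\setminus Y^k$ vanishes. So there are smooth $b_k\ge0$, compactly supported in $Y^k$, such that the union of the fibers on which $b_k\equiv0$ vanishes.

Fix $k$ and drop it from the notation. Apply Lemma 4 to $B=1+\epsilon b\cos u$. Take $\epsilon>0$ so small that $\epsilon b\le1/(2k)$ and that $|z_i|>1$ persists on the support of $b$ for every label. On a fiber where $b\not\equiv0$, and for $\sin u\ne0$,

$$\partial_u\sigma_i^2=-\epsilon\sin u\ \frac{\int\rho_{t^-}\,b\,\big((a_i-m_i)^2-\sigma_i^2\big)\,da}{\int R_u\,da}\ne0 .$$

The vector $\partial_u\tau_u$ is active, with components $-(\partial_um_i+z_i\partial_u\sigma_i)/\sigma_i$. It is thus an invertible affine function of $a$. For a child $t'$ of $t$, the space $\operatorname{span}V_{t'}$ meets $\operatorname{span}V_t$ in a proper subspace. Hence, for almost every point of these fibers and almost every label,

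$$\partial_u\tau_u\notin\operatorname{span}V_{t'} .\tag{15}$$

We now compare the tangent spaces for $\mu^N$.

- For $s\in S$, we have $F_s^N\to F_s$ locally uniformly. These spaces stay distinct on compact subsets of the complement of $X^k$.
- The spaces of $t$ and its children are the preimages of distinct subspaces under $DT_t^N$. They are distinct everywhere.
- Let $s\in S'$ be a non-root node and let $\zeta$ be transversal at $x$. Then $DT^N_{t^-}F_s^N(x)$ contains a unit vector $\xi$ with $|\zeta\cdot\xi|$ bounded below. The derivative of the coupling at $t$ maps $\xi$ to $N(\zeta\cdot\xi)\,\partial_u\tau_u+O(1)$, evaluated at $u=N\psi(x)$. Under (15), this lies outside $\operatorname{span}V_{t'}$ for large $N$. So $F_s^N(x)\ne F_{t'}^N(x)$.

The last argument is uniform on compact subsets of the open set of pairs $(x,u)$ that satisfy transversality and (15). The pairs $(x,N\psi(x))$ equidistribute. Taking $N$ large for each $k$ therefore makes the new coincidence sets vanish. □

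We now prove the proposition in three steps.

*Step 1: One modulation.* Suppose the only nontrivial modulation $B$ is at a leaf $t$ of $S$. Let $S'$ consist of the nodes of $S\setminus\{t\}$ and all their children except $t$.

First assume that Lemma 4 applies, with $V_{t'}^\top\zeta\ne0$ for every child $t'$ of $t$. At nodes of $S\setminus\{t\}$, (14) and integration by parts show that the states converge weakly, and along the frames of all children in $S'$. The gains converge by Lemma 1. The generators converge because the inverse flows converge locally uniformly.

At $t$, consider the output density, the integrand of the gain, and the pullback of a function $\lambda\in C_c$. Up to $o(1)$ in $L^1$, each is the corresponding labeled quantity in (5), evaluated at $u=N\zeta\cdot p$. The tails are controlled by uniform tameness.

Periodic averaging gives convergence of the gain and weak convergence of the generator. Since $V_{t'}^\top\zeta\ne0$, the same averaging takes place on each fiber of $V_{t'}$. So the output converges along $V_{t'}$, and the runs converge on $S$.

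For general $B$, take $\mu^k$ from Lemma 5 for $S'\cup\{t\}$. Almost every passive $\zeta_k$ is transversal almost everywhere outside $X^k$. By Definition 1, it also satisfies $V_{t'}^\top\zeta_k\ne0$ for all children $t'$.

Mollify $B-1$ and multiply by a cutoff that is compactly supported in the transversal set. By A.1(b), this gives smooth modulations $B^k\to B$ in measure, of no larger size. The relaxed runs of $(\mu^k,B^k)$ converge to the given one by Lemma 1, and each is a limit of true runs. By A.1(a), we obtain tame $\mu^n$ with $|\log(\mu^n/\mu)|\le b+o(1)$ whose true runs converge as required.

If $B=1$ on $T_{t^-}(K_r)$, then by A.1(c) the cutoffs can also avoid $T_{t^-}^k(K_r)$. In that case $\mu^n/\mu$ is constant on $K_r$.

*Step 2: Induction on the subtree.* Remove a leaf $t$, and suppose the true runs of $\mu^n$ converge on $S\setminus\{t\}$. In particular, $\rho^n_{t^-}\to\bar\rho_{t^-}$ along $V_t$.

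Lemma 2 gives modulations $B^n$. Consider the run with data $\mu^n$, modulation $B^n$ at $t$, and trivial modulations elsewhere. These runs converge on $S$ to the given run. Each is a limit of true runs by Step 1, so A.1(a) completes the induction. The bounds on the log-ratios add up to the size of the run.

If the run spares $K_r$, start the induction from the non-leaf nodes, with $\mu^n=\mu$. In Lemma 2 use $Z=T_{t^-}(K_r)$ and $Z^n=T^n_{t^-}(K_r)$, as permitted by A.1(c). Then $\mu^n/\mu$ stays constant on $K_r$. This constant tends to $1$, because $\mu^n\to\mu$ weakly.

*Step 3: Analyticity.* Replace $\log(\mu^n/\mu)$ by its convolution with $\mathcal N(0,\theta^2I)$, and renormalize. The new log-ratio is entire and has bounded derivatives on $\mathbb R^D$. As $\theta\to0$, the data converge strongly to $\mu^n$. By Lemma 1, sufficiently small $\theta=\theta_n$ preserves the conclusions so far.

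For complex $z$ with $|z|\le r/3$ and real $|y|>r$, we have $|\operatorname{Im}z|\le\frac12|\operatorname{Re}z-y|$. The Gaussian kernel at $z-y$ is then at most $C\theta^{-D}e^{-3|\operatorname{Re}z-y|^2/(8\theta^2)}$ in modulus. Its integral over $|y|>r$ tends to zero uniformly in $z$. So in the sparing case, $f_n\to0$ on the complex ball of radius $r/3$. □

### A.5 Proof of Proposition 2

Choose $\eta_l>0$ with $\sum_{l\ge l_0}\eta_l\le\eta/3$. We construct relaxed runs $\mathcal R_l$ of depth $l$, starting from the given run $\mathcal R_{l_0}$. For $l>l_0$, the run $\mathcal R_l$ will have tame data $\mu^{(l)}$, size at most $\eta_l$, and trivial modulations except at depth $l$.

For a node $t$ of depth $l$, define within $\mathcal R_l$

$$\beta_t=\mathcal L(\bar\rho_t)+\sum_{t'}\bar\Delta_{t'},\qquad\alpha_t=\bar G_t\bar\rho_t .\tag{16}$$

The sum runs over the nodes of depth greater than $l_0$ on the path to $t$. By (2), appending an ordinary layer changes neither quantity.

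*The inductive step.* Let the true runs of $\mu^n$ converge to $\mathcal R_l$. This sequence is given for $l=l_0$ and comes from Proposition 1 otherwise. For each $t$ of depth $l+1$, we have $\rho^n_{t^-}\to\bar\rho_{t^-}$ along $V_t$. Lemma 2 with $B=1$ gives modulations $B_t^n$ of size $o(1)$. Their relaxed steps converge strongly to the ordinary layer fitted to $\bar\rho_{t^-}$.

Let $\mathcal R^n$ have data $\mu^n$, these modulations at depth $l+1$, and trivial modulations elsewhere. Strong convergence gives

$$\mathcal L(\bar\rho_t^n)+\bar\Delta_t^n\to\mathcal L(\bar\rho_{t^-}),\qquad\|M_t^n\bar\rho_t^n-\bar\rho_{t^-}\|_1\to0 .$$

Hence $\beta_t^n\to\beta_{t^-}$, and $\alpha_t^n\to\alpha_{t^-}$ weakly. There are finitely many nodes of depth at most $l+1$. We can therefore fix a large $n$ and put $\mathcal R_{l+1}=\mathcal R^n$ and $\mu^{(l+1)}=\mu^n$, so that:

1. The size of $\mathcal R_{l+1}$ is at most $\eta_{l+1}$.
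2. At depth $l+1$, we have $\beta_t\le\beta_{t^-}+\eta_l$ and $d_{\rm BL}(\alpha_t,\alpha_{t^-})\le\eta_l$.
3. At depths up to $l$, each state and each model $\bar G_t\gamma$ moves by at most $\eta_l$ in $d_{\rm BL}$. The gains move by at most $\eta_l$ in total.
4. If $l>l_0$, then $f_l=\log(\mu^{(l+1)}/\mu^{(l)})$ is entire, and $|f_l|\le2\eta_l$ on $\mathbb R^D$.

For $l>l_0$, we also arrange that $\mathcal R_{l+1}$ spares $K_{l+1}$. At a leaf $s$ of $\mathcal R_l$, the input is tame and the modulation has finite size. So $m$ and $1/\sigma$ are locally bounded, uniformly in the label, and all sets $\tau_u(T_{s^-}K_{l+1})$ lie in one ball $Z$. By A.1(c), we may use $Z^n=T_s^n(K_{l+1})$ in Lemma 2. For $l\ge l_0+2$, Proposition 1 then lets us require $|f_l|\le2\eta_l$ also on the complex ball of radius $l/3$.

*The limit.* The series $f=\sum_{l>l_0}f_l$ converges uniformly on $\mathbb R^D$ and locally uniformly on $\mathbb C^D$. So $f$ is entire and $|f|\le\eta$ on $\mathbb R^D$. The densities $\mu^{(l)}$ converge strongly to $\mu=\mu^{(l_0+1)}e^f$.

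Fix a node $t$ of depth $l\ge l_0$, with ancestor $s$ at depth $l_0$. For $k>l$, the run $\mathcal R_k$ agrees with the true run of $\mu^{(k)}$ up to depth $l$. By Lemma 1 and item 3, the true state, model and summed gains of $\mu$ at $t$ are within $\eta/3$ of those in $\mathcal R_l$.

Item 2 gives $\beta_t\le\mathcal L(\bar\rho_s)+\eta/3$. All terms of $\beta_t$ are nonnegative, which proves the first bound in (6). Pinsker's inequality gives $\|\bar\rho_t-\gamma\|_1\le\sqrt{2\ell_s}$, which proves the second. The third follows from

$$d_{\rm BL}(\bar G_t\gamma,\bar G_s\gamma)\le\|\gamma-\bar\rho_t\|_1+d_{\rm BL}(\alpha_t,\alpha_s)+\|\bar\rho_s-\gamma\|_1\le2\sqrt{2\ell_s}+\eta/3 ,$$

where the quantities at $t$ are taken in $\mathcal R_l$ and those at $s$ in $\mathcal R_{l_0}$. □

### A.6 Proof of Theorem 1

Fix $\eta\in(0,1)$. Choose Gaussian mixtures $\mu^0,\nu^0$ within distance $\eta$ of $\mu^*,\nu^*$. Let $\mu^0$ consist of narrow components and a small multiple of $\gamma$. Then $\log(\mu^0/\gamma)$ is bounded and real-analytic.

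Starting from $\mu^0$ and $\nu^0$, define Gaussian mixtures along the tree by $\rho_t^\circ=(\rho_{t^-}^\circ)^{V_t}$ and $\nu_t^\circ=(\nu_{t^-}^\circ)^{V_t}$. Let $A=\Pi_l\cdots\Pi_1$ be the product along $t$. By induction, $\rho_t^\circ$ is the average of $\mathcal N(AX,I-AA^\top)$ over $X\sim\mu^0$. For $\|A\|<1$, convexity gives

$$\mathcal L(\rho_t^\circ)\le\tfrac12\Big(\mathbb E|AX|^2-\operatorname{tr}AA^\top-\log\det(I-AA^\top)\Big).$$

The same bound holds for $\nu_t^\circ$ with $X\sim\nu^0$. Choose $\delta$, independently of the tree, so that $\|A\|\le\delta$ makes both losses at most $\eta^2$.

At each node $t$ of depth $j\le l_0$, use the modulation $B^{k_j}$ from Lemma 3 for the pair $(\rho_{t^-}^\circ,\nu_{t^-}^\circ)$. Let first $k_1\to\infty$, then $k_2\to\infty$, and so on. By Lemmas 1 and 3, finite indices can be chosen so that the resulting relaxed run with data $\mu^0$ satisfies

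$$\mathcal L(\bar\rho_s)\le\mathcal L(\rho_s^\circ)+\eta^2,\qquad\|\bar G_s\nu_s^\circ-\nu^0\|_1\le\eta$$

at every node $s$ of depth $l_0$. If $s$ satisfies (7), then $\mathcal L(\bar\rho_s)\le2\eta^2$, and Pinsker's inequality gives $\|\bar G_s\gamma-\nu^0\|_1\le3\eta$.

By Proposition 1, this run is a limit of true runs of densities $\mu^n$. They converge weakly to $\mu^0$, and $\log(\mu^n/\mu^0)$ is bounded and entire. Apply Proposition 2 with $\eta^2$ in place of $\eta$ and with $n$ large.

The resulting density has the required regularity, and $\ell_s\le3\eta^2$ whenever $s$ satisfies (7). By (6), the distance $d_{\rm BL}(\mu,\mu^*)$ and all three quantities in (8) are at most an absolute constant times $\eta$. Choose $\eta$ small enough. □

### A.7 Proof of Theorem 2

Choose $\zeta$ with $V^\top\zeta\ne0$ for each candidate $V$ of the first layer, and put

$$\mu^n\propto\mu^0(x)\,\omega(n\zeta\cdot x).$$

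These densities are tame. Their log-ratios to $\mu^0$ are entire and bounded by $2\kappa+o(1)$ on $\mathbb R^D$. Periodic averaging shows that $\mu^n\to\mu^0$ along each of these candidates, and that

$$\mathcal L(\mu^n)\to\mathcal L(\mu^0)+H(\kappa).$$

So the run of depth zero with state $\mu^0$ is the limit of the true runs of $\mu^n$. Proposition 2 gives a density $\mu$ with $|\log(\mu/\mu^n)|\le\eta$ and $\sum_l\Delta_l\le\mathcal L(\mu^0)+\eta$ on every schedule.

For $\eta\le1$, both $\mu$ and $\mu^n$ lie within fixed factors of $\mu^0$. Hence $|\mathcal L(\mu)-\mathcal L(\mu^n)|\le C\eta$, with $C$ independent of $n$. The loss at depth $l$ equals $\mathcal L(\mu)-\sum_{k\le l}\Delta_k$. Taking $\eta$ small and $n$ large proves (9). □
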